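# Triply and quadruply exponential convergence times in average reward stochastic games

Claude

*Autonomous unpublished manuscript*

## 0. Abstract

Zijm showed that undiscounted value iteration in a finite Markov decision process with $N$ states, if it converges, ultimately contracts its error every $2^N$ steps. We determine what remains of this in finite zero-sum stochastic games with simultaneous moves. We construct games, with deterministic transitions and three actions per player, in which convergence occurs but an error of $1/4$ is reached only after a number of iterations triply exponential in $N$. With a state-dependent gain the number becomes quadruply exponential. The errors decay like powers of $1/n$ and of $1/\log n$ respectively. We also prove that nothing slower is possible. Whenever convergence occurs, the error is bounded by such a power, and for rational data of at most $N$ bits the number of iterations is at most triply, respectively quadruply, exponential.

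## 1. Introduction

Schweitzer and Federgruen [14] proved that undiscounted value iteration in a finite Markov decision process is geometric if it converges at all, whatever the chain structure and the periods. Zijm [16] gave a short proof with an explicit bound. He follows a sequence of subsets of the state space, notes that it must repeat within $2^N$ steps, and deduces a contraction within that time. In this paper we ask how far such a statement extends to the stochastic games of Shapley [15]. Convergence still implies a rate, but the rate may be logarithmic, and the number $2^N$ reappears at the top of a tower of exponentials.

Consider a game with states $1,\dots,N$, in each of which both players have at most $m$ actions. If the maximizer chooses row $k$ and the minimizer chooses column $l$ in state $i$, the reward is $r_i^{kl}$ and the next state is $j$ with probability $p_{ij}^{kl}$. Given $v(0)$, value iteration is
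$$v(n+1)=Tv(n),\qquad (Tx)_i=\operatorname{val}\Big(r_i^{kl}+\sum_jp_{ij}^{kl}x_j\Big)_{k,l},\tag{1}$$
where val is the value of a matrix game. The gain vector $g=\lim v(n)/n$ exists and equals the limit of the normalized discounted values (Bewley and Kohlberg [4]). We call the gain *constant* if all its components are equal. As in [16], *convergence occurs* if $v(n)-ng$ has a limit $w$. Using the sup-norm, we then put
$$e(n)=v(n)-ng-w,\qquad \nu(\delta)=\min\{n_0:\ \|e(n)\|\le\delta\text{ for all }n\ge n_0\}.$$

Geometric convergence is known to extend to piecewise affine operators (Lins [13]), and to fail for (1). The closest quantitative result is due to Hansen, Ibsen-Jensen and Miltersen [9]. For reachability games started from the standard vector, they show that $(1/\delta)^{m^{O(N)}}$ iterations suffice and that $2^{m^{\Omega(N)}}$ may be needed. This doubly exponential bound is the largest lower bound we know of in the literature. For general games, Bewley and Kohlberg [5] approximate $v(n)$ up to $O(\log n)$, and polynomial rates are known for $v(n)/n$ (see [6]). These results do not give a rate for $e(n)$.

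Our main result is the following pair of examples.

**Theorem 1:** *Let $Q$ be a prime power, let $b$ be the least integer with $\binom b{\lfloor b/2\rfloor}\ge Q$, and let $k\ge2$. Put*
$$N=k(b+1)+5,\qquad m=Q^2-Q+1,\qquad D=2^{Q^k-2}.$$
*There are two games of this size, with deterministic transitions and a starting vector in $\{0,\frac12,1\}^N$, for which convergence occurs and the following holds for $0<\delta\le\frac14$.*

*(a) In the first game all rewards are zero, $\|e(n)\|=\Theta(n^{-1/D})$, and $\nu(\delta)\ge(2\delta)^{-D}$.*

*(b) In the second game one reward is $1$ and the others are zero, $\|e(n)\|=\Theta((\log n)^{-1/D})$, and $\nu(\delta)\ge\exp((2\delta)^{-D})$.*

For $Q=2$ we have $m=3$ and $N=3k+5$. Already with 14 states, the second game needs at least $\exp(2^{64})$ iterations to reduce the error from $\frac12$ to $\frac14$. The upper bounds have the same form.

**Theorem 2:** *There is an absolute constant $C_0$ such that the following holds with $\Delta=2^{2^N(2mN)^{C_0}}$. If convergence occurs, there is a number $B$, depending on the game and on $v(0)$, such that for $0<\delta\le1$:*

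*(a) $\nu(\delta)\le(2^B/\delta)^\Delta$ if the gain is constant;*

*(b) $\nu(\delta)\le\exp((2^B/\delta)^\Delta)$ in all cases.*

*If the rewards, the probabilities and $v(0)$ are rational, one may take for $B$ the largest bit length of their numerators and denominators.*

Let $\exp_j$ be the $j$-fold iterate of $x\mapsto2^x$. For $Q=2^r$ we have $b=r+O(\log r)$. Taking $r$ large and padding with absorbing states, we obtain:

**Corollary:** *For every $\varepsilon>0$ there is an $m$ with the following property for all large $N$. Consider the games and starting vectors with $N$ states, at most $m$ actions and rational data of at most $N$ bits, for which convergence occurs. The largest value of $\nu(\frac14)$ lies between $\exp_4((1-\varepsilon)N)$ and $\exp_4((1+\varepsilon)N)$. If the gain is required to be constant, the same holds with $\exp_3$.*

Theorem 1 is proved in section 2. Sections 3 and 4 contain estimates for nonexpansive iterations, from which Theorem 2 is derived in section 5.

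## 2. Slow convergence of value iteration

Both games contain a clock of period $L=Q^k-1$ and two working states $h$ and $y$. At each step the difference between the values of $h$ and $y$ is roughly squared. Once per period the value of $h$ is lowered by a fraction of what is left of this difference, and $y$ is reset. The amplitude of the clock is tied to the value of $h$, so the clock converges as well.

Repeated powering also underlies the examples of [9]. There each powering uses a new state, whereas here one state is used $L-1$ times. Monotone systems with exponentially long orbits are known (see e.g. [10]), as is the simulation of circuits by value iteration [1].

We describe a state by the matrix of its successor states. There are three absorbing states $\mathbf 0,\mathbf 1,c$, with starting values $0,1,1$. All rewards are zero, except that $c$ has reward $1$ in the second game. We write $h(n),y(n),c(n)$ for components of $v(n)$. Thus $c(n)=1$ in the first game and $c(n)=n+1$ in the second.

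*The register.* Let $\zeta$ generate the multiplicative group of $\mathbb F_{Q^k}$. For $n\in\mathbb Z$, let $\xi_1(n),\dots,\xi_k(n)\in\mathbb F_Q$ be the coordinates of $\zeta^n$ in the basis $1,\zeta,\dots,\zeta^{k-1}$. For certain $f_i\in\mathbb F_Q$ with $f_1\ne0$,
$$\xi_1(n+1)=f_1\xi_k(n),\qquad \xi_i(n+1)=\xi_{i-1}(n)+f_i\xi_k(n)\quad(i\ge2).\tag{2}$$
A solution of (2) in which $k$ consecutive values of $\xi_k$ vanish is zero. Hence $\xi_k(n-k),\dots,\xi_k(n-1)$ determine $n$ modulo $L$.

Choose distinct sets $C(\alpha)\subset\{1,\dots,b\}$ of size $\lfloor b/2\rfloor$, one for each $\alpha\in\mathbb F_Q$. By minimality of $b$, no element lies in all or in none of them. Introduce states $(i,j)$ for $1\le i\le k$ and $1\le j\le b$. Call $(i,j)$ *on* at time $n$ if $j\in C(\xi_i(n))$, and *off* otherwise.

By (2), whether $(i,j)$ is on at time $n+1$ depends on an *input*: the pair $(\xi_{i-1}(n),\xi_k(n))$, or $\xi_k(n)$ alone if $i=1$. The matrix of $(i,j)$ has a row for each input that turns it on and a column for each input that turns it off. Each entry is a register state that is on under the row input and off under the column input. Such a state exists because no $C(\alpha)$ contains another. (This is the device of Karchmer and Wigderson [11].) We add one more column, with all entries $h$. There are at most $Q^2-Q$ rows and $Q^2-Q+1$ columns.

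*The detector.* Put $\alpha_j=\xi_k(j-k-2)$ for $1\le j\le k$, and introduce states $d_1,\dots,d_k$. Call $d_j$ *off* at time $n$ if
$$(\xi_k(n-j),\dots,\xi_k(n-1))=(\alpha_1,\dots,\alpha_j),$$
and *on* otherwise. Then $d_k$ is off exactly when $n\equiv-1\pmod L$.

The state $d_j$ is on at time $n+1$ exactly when one of the following is on at time $n$: a state $(k,l)$ with $l\notin C(\alpha_j)$, or $d_{j-1}$ if $j>1$. For each state $s$ in this list, the matrix of $d_j$ has a row $(s,h)$. There are at most $b\le Q$ rows.

*The working states.* Their matrices are
$$y:\ \begin{pmatrix}h&y&d_k\\ y&\mathbf 1&d_k\end{pmatrix},\qquad\qquad h:\ \begin{pmatrix}h&y\\ \mathbf 0&c\\ h&d_k\end{pmatrix}.$$
We start with $h(0)=\frac12$ and $y(0)=0$. The register and detector states, together called *clock states*, start at $\frac12$ if on at time $0$, and at $0$ if off. Put $h(-1)=\frac12$ and $u(n)=h(n)-y(n)$.

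**Lemma 1:** *For all $n\ge0$ we have $0\le y(n)<h(n)\le h(n-1)$. At time $n$ a clock state has value $h(n-1)$ if it is on, and $0$ if it is off. If $n\not\equiv-1\pmod L$, then*
$$h(n+1)=h(n),\qquad u(n+1)=\frac{u(n)^2}{1-h(n)+2u(n)}.\tag{3}$$
*If $n\equiv-1\pmod L$, then*
$$h(n+1)=\frac{h(n)}{1+u(n)/c(n)},\qquad y(n+1)=0.\tag{4}$$

**Proof:** The first two assertions hold for $n=0$. Assume them at time $n$. We use that a matrix $\begin{pmatrix}a_1&a_2\\a_3&a_4\end{pmatrix}$ with $\min(a_1,a_4)>\max(a_2,a_3)$ has value $(a_1a_4-a_2a_3)/(a_1+a_4-a_2-a_3)$.

Suppose $d_k$ is on, so that its value is at least $h(n)$. In state $h$, the third row and the first column show that $h(n+1)=h(n)$. In state $y$, omitting the argument $n$, the first two columns have value
$$\frac{h-y^2}{1+h-2y}=h-\frac{u^2}{1-h+2u}.$$
The third column is constant and larger than this, so (3) follows.

Suppose $d_k$ is off. Then the third column of $y$ is zero, and the third row of $h$ is dominated by the first. This gives (4). In both cases the inequalities persist.

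A clock state that is off at time $n+1$ has a zero column, so its new value is $0$. For a register state this is the column of the actual input. A clock state that is on at time $n+1$ similarly has a row with all entries at least $h(n)$. Its last column equals $h(n)$, so its new value is $h(n)$. ∎

**Proof of Theorem 1:** Let $h_j=h(jL)$, and let $u_j,c_j$ be the values of $u,c$ at time $jL+L-1$. By (3), the quantity $1+(1-h_j)/u(n)$ is squared at each of the $L-1$ steps following time $jL$. At time $jL$ it equals $1/h_j$. Since $D=2^{L-1}$,
$$u_j=\frac{(1-h_j)h_j^D}{1-h_j^D},\qquad\text{so}\qquad \tfrac12h_j^D\le u_j\le h_j^D.$$
By (4), $h_{j+1}^{-D}=h_j^{-D}(1+u_j/c_j)^D$. As $Du_j/c_j\le1$, the last factor lies between $1+Du_j/c_j$ and $1+2Du_j/c_j$. Summation gives
$$\frac D2\sum_{i<j}\frac1{c_i}\ \le\ h_j^{-D}-2^D\ \le\ 2D\sum_{i<j}\frac1{c_i}.\tag{5}$$
Here $c_i=1$ in the first game and $c_i=(i+1)L$ in the second. In both cases $h_j\to0$. By Lemma 1 convergence occurs, and $\|e(n)\|=h(n-1)$. The stated orders of $\|e(n)\|$ follow from (5).

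Finally let $h_j\le\delta\le\frac14$. Since $D\ge4$, (5) gives
$$\sum_{i<j}\frac1{c_i}\ge\frac{\delta^{-D}}{4D}\ge(2\delta)^{-D}.$$
The sum equals $j$ in the first game and is at most $(1+\ln j)/L$ in the second. This proves the bounds on $\nu(\delta)$. ∎

The first game is a reachability game, so the doubly exponential upper bound of [9] does not extend to other starting vectors. One may also start both examples from zero. Adding $\sum_jp_{ij}^{kl}v_j(0)-v_i(0)$ to $r_i^{kl}$ then produces the iterates $v(n)-v(0)$.

## 3. Approximate periodicity within $2^N$ steps

Put $|x|_+=\max(0,x_1,\dots,x_N)$. Call a map $F$ *admissible* if $|Fx-Fy|_+\le|x-y|_+$ for all $x,y$. Admissible maps are nonexpansive, and $T$ is admissible. From now on
$$X=[-\tfrac12,\tfrac12]^N,\qquad M=2^N,\qquad p=M!,\qquad a=\frac1{5NM}.$$

The next lemma is a quantitative version of the known fact that periods of such maps are bounded in terms of $N$. Its proof combines the repetition of subsets in [16] with the additive chain argument used for exact periods (see Lemmens and Scheutzow [12]).

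**Lemma 2:** *Let $F:X\to X$ be admissible and let $x(n)=F^nx(0)$. For $n\ge1$ and $j\ge0$,*
$$\min_{1\le q\le M}\|x(n+q)-x(n)\|\le12Nn^{-a},\tag{6}$$
$$\|x(n+j)-x(n)\|\le24Np\,(j/n)^a+p\,\|x(1)-x(0)\|.\tag{7}$$

**Proof:** The numbers $d_j(n)=|x(n+j)-x(n)|_+$ lie in $[0,1]$ and are nonincreasing in $n$. Fix an integer $k\ge1$ and put
$$K=kM,\qquad\varepsilon_0=(2k)^{-N(M+1)-1},\qquad n^*=2K^2/\varepsilon_0.$$
We claim that $d_q(n^*)\le2/k$ for some $1\le q\le M$. Suppose not.

Divide $[0,n^*]$ into $K/\varepsilon_0$ intervals of length $2K$. On one of them, say $[s,s+2K]$, the sum $d_1+\dots+d_K$ drops by at most $\varepsilon_0$. Write $d(j)=d_j(s)$. Then $d$ is subadditive, $d_j(n)\le d(j)$ for $n\ge s$, and
$$d_j(n)\ge d(j)-\varepsilon_0\qquad(j\le K,\ s\le n\le s+2K).$$

For $s+K\le n\le s+K+M$ and each coordinate $i$, define
$$\phi_i(n)=\min_{1\le j\le M}\big(d(j)-x_i(n+j)+x_i(n)\big).$$
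There are $N(M+1)$ such numbers. Hence for some $\varepsilon\in[\varepsilon_0,1/(2k)]$ none of them lies in $(\varepsilon,2k\varepsilon]$. Put $R_n=\{i:\phi_i(n)\le\varepsilon\}$. Two of these $M+1$ sets coincide, say $R_{n_1}=R_{n_2}$ with $q=n_2-n_1\in[1,M]$.

We construct, for $r=0,\dots,k-1$, an integer $0\le l\le rM$ such that
$$d(l)+d(q)-d(l+q)\le2r\varepsilon,\qquad d(l+q)>(r+1)/k.\tag{8}$$
For $r=0$ take $l=0$. Given $l$ for some $r<k-1$, choose $i$ with
$$x_i(n_2)-x_i(n_1-l)\ge d(l+q)-\varepsilon_0.$$
This is possible because the right side is positive. Since $x_i(n_1)-x_i(n_1-l)\le d(l)$, we get
$$x_i(n_2)-x_i(n_1)\ge d(q)-(2r+1)\varepsilon.$$
Thus $\phi_i(n_1)\le2k\varepsilon$, and so $i\in R_{n_1}=R_{n_2}$. Hence $x_i(n_2+j)-x_i(n_2)\ge d(j)-\varepsilon$ for some $1\le j\le M$. It follows that
$$d(l+j+q)\ge x_i(n_2+j)-x_i(n_1-l)\ge d(l+q)+d(j)-2\varepsilon.$$
Since $d(l+j)\le d(l)+d(j)$ and $d(j)-2\varepsilon>1/k$, the integer $l+j$ satisfies (8) for $r+1$. For $r=k-1$, (8) contradicts $d\le1$. This proves the claim.

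Take $q$ as in the claim. The numbers $|x(n)-x(n+q)|_+$ are nonincreasing too; let $\theta$ be the one with $n=n^*+kq$. If $\theta>0$, the sum of the coordinates increases by at most $2N/k-\theta$ in each of the $k$ blocks of $q$ steps after $n^*$. Its total increase is at least $-N$, so $\theta\le3N/k$. As $n^*+kM\le(2k)^{5NM}$, we conclude that
$$\|x(n+q)-x(n)\|\le3N/k\qquad\text{for }n\ge(2k)^{1/a}.$$
Taking $k=\lfloor n^a/2\rfloor$ gives (6); for $n^a<2$ it is trivial.

For (7) we may assume $p\le j\le n$. Put $j'=\lfloor j/p\rfloor$ and apply (6) to $F^{j'}$ at time $\lfloor n/j'\rfloor\ge n/(2j)$. Since every $q\le M$ divides $p$, we get $\|x(n+pj')-x(n)\|\le24Np(j/n)^a$. Fewer than $p$ steps remain, each of size at most $\|x(1)-x(0)\|$. ∎

## 4. Iteration with a varying operator

If the gain is not constant, $v(n)-ng$ satisfies a recursion whose operator depends on $n$. Let therefore $S_t:X\to X$ be admissible for $t\ge1$, and let $x_{n+1}=S_nx_n$.

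For $\lambda>0$ and $z\in X$, let $J_t^\lambda z$ be the solution $y\in X$ of
$$y+\lambda t\,(y-S_ty)=z.$$
It exists and is unique by the contraction principle. The map $J_t^\lambda$ is admissible, because $(1+\lambda t)|y-y'|_+\le|z-z'|_++\lambda t|y-y'|_+$. We need three consequences of the definition.

First, if $\lambda\le\mu$ and $y=J_t^\mu z$, then $y=J_t^\lambda(y+\frac\lambda\mu(z-y))$. Hence
$$\|J_t^\lambda y-y\|\le\tfrac\lambda\mu\|z-y\|,\qquad\|J_t^\lambda z-J_t^\mu z\|\le1-\tfrac\lambda\mu.\tag{9}$$
Second, if $y=J_n^\lambda z$, then $(1+\lambda n)(x_{n+1}-y)=\lambda n(S_nx_n-S_ny)+x_{n+1}-z$. Hence
$$(1+\lambda n)\|x_{n+1}-y\|\le\lambda n\|x_n-y\|+\|x_{n+1}-z\|.\tag{10}$$
Third, if $y_n=J_n^1z$, then $S_ny_n-y_n=(y_n-z)/n$. Hence
$$\|x_{n+1}-y_{n+1}\|\le\|x_n-y_n\|+\frac{\|y_n-z\|}n+\|y_{n+1}-y_n\|.\tag{11}$$
The definition, (10) and (11) remain valid with $\mathbb R^N$ in place of $X$.

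We measure time by $\sigma(s,n)=\sum_{i=s}^{n-1}1/i\ge\ln(n/s)$. The *variation* of a sequence is the sum of the norms of its increments.

**Lemma 3:** *Let $\mu s\ge1$. Suppose that on $\{n\ge s:\sigma(s,n)\le2\mu\}$ we have $\|x_n-x_s\|\le\varepsilon$, and that $J_n^\mu x_s$ has variation at most $\gamma$ there. Then $\|x_s-J_s^\mu x_s\|\le4(\varepsilon+\gamma)$.*

**Proof:** Put $A_n=\|x_n-J_n^\mu x_s\|$ and take the least $n$ with $\sigma(s,n)\ge\mu$. Then $\sigma(s,n)\le2\mu$ and $\prod_{i=s}^{n-1}\frac{\mu i}{1+\mu i}\le\frac12$. Iterating (10) gives $A_n\le\frac12A_s+\varepsilon+\gamma$. The triangle inequality gives $A_n\ge A_s-\varepsilon-\gamma$. ∎

The next lemma says that if the sequence moves little on one time scale, then later it moves little on a longer one. Define
$$\eta(s,\mu)=\sup_{n\ge s}\frac{\|x_n-x_s\|}{1+\sigma(s,n)/\mu},\qquad C=200Np.$$
The proof uses a two-index induction of the kind introduced by Crandall and Liggett [8].

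**Lemma 4:** *Let $0<\mu\le\mu'\le\Lambda$, let $\lambda=\mu^2/\Lambda$, and assume $\lambda s\ge1$. Suppose that for all $z\in X$, both $J_n^\lambda z$ and $J_n^\mu z$ have variation at most $\gamma$ on $W=\{n\ge s:\sigma(s,n)\le3\Lambda\}$. If $s'$ is the least integer with $\sigma(s,s')\ge\Lambda$, then*
$$\eta(s',\mu')\le C\big(\eta(s,\mu)+(\Lambda/\mu)^2\gamma+(\mu'/\Lambda)^a\big).$$

**Proof:** We compare $x_n$ with the orbit $z_0=x_s$, $z_j=J_s^\lambda z_{j-1}$ of a fixed map. Put $\theta=24\eta(s,\mu)+8\gamma$. By Lemma 3, the point $y=J_s^\mu z_0$ is within $\theta/2$ of $z_0$. Comparing the orbits of $z_0$ and $y$, and using (9), we find
$$\|z_j-z_0\|\le\theta(1+j\lambda/\mu).\tag{12}$$

For $n\in W$ put $A(n,0)=\|x_n-z_0\|$, and $A(n,j)=\|x_n-J_n^\lambda z_{j-1}\|$ for $j\ge1$. Then $\|x_n-z_j\|\le A(n,j)+\gamma$. Let $V_j(n)\le\gamma$ be the variation of $i\mapsto J_i^\lambda z_{j-1}$ on $[s,n]$, with $V_0=0$. With $\pi=\lambda n/(1+\lambda n)$, inequality (10) gives for $j\ge1$ and $n+1\in W$
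$$A(n+1,j)\le\pi A(n,j)+(1-\pi)\big(A(n+1,j-1)+\gamma\big)+V_j(n+1)-V_j(n).$$
Put $\Phi(n,j)=(\sigma(s,n)-j\lambda)^2+2j\lambda^2$. Since $\lambda n\ge1$,
$$\pi\Phi(n,j)+(1-\pi)\Phi(n+1,j-1)=\Phi(n+1,j)+\frac\lambda n-\frac{2\lambda^2}{1+\lambda n}\le\Phi(n+1,j).$$
We deduce that
$$A(n,j)\le\theta\big(1+\sqrt{\Phi(n,j)}/\mu\big)+2j\gamma+V_j(n).$$
Indeed, this holds for $j=0$ by the definition of $\eta$, and for $n=s$ by (12). The other cases follow by induction on $n+j$ and concavity of the square root.

Take $j(n)=\lceil\sigma(s,n)/\lambda\rceil\le4(\Lambda/\mu)^2$. Then $\Phi(n,j(n))\le9\mu^2$, so
$$\|x_n-z_{j(n)}\|\le4\theta+10(\Lambda/\mu)^2\gamma\qquad(n\in W).$$

Now let $n\ge s'$ and $\tau=\sigma(s',n)$. If $\tau>\Lambda$, the quotient defining $\eta(s',\mu')$ is at most $\mu'/\Lambda$. Otherwise $n\in W$, since $\sigma(s,s')\le2\Lambda$, and
$$\frac{j(n)-j(s')}{j(s')}\le\frac{\tau+\lambda}\Lambda\le\frac{\mu'}\Lambda\Big(1+\frac\tau{\mu'}\Big).$$
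Apply (7) to the orbit $(z_j)$, for which $\|z_1-z_0\|\le2\theta$. This yields
$$\|x_n-x_{s'}\|\le(8+2p)\theta+20(\Lambda/\mu)^2\gamma+24Np\,(\mu'/\Lambda)^a(1+\tau/\mu'),$$
and the lemma follows. ∎

## 5. Upper bounds for the convergence time

Throughout this section convergence is assumed to occur. We first treat rational data of bit length $B$.

Say that a set has *complexity* $H$ if it is defined by a quantifier-free formula with at most $H$ polynomials, of degree at most $H$, with integer coefficients of at most $BH$ bits. The complexity of a map is that of its graph. We use quantifier elimination in the following form [2, Theorem 14.16]. Suppose a formula has $\ell$ free variables, a bounded number of quantifier blocks of sizes $k_1,\dots,k_\omega$, and a quantifier-free part of complexity $H\ge2$. Then the set it defines has complexity $H^{O(\ell k_1\cdots k_\omega)}$. We also use semialgebraic choice, and the piecewise monotonicity and Puiseux expansion of semialgebraic functions of one variable.

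The letters $\Delta$ and $E$ denote integers of the forms
$$\Delta=2^{2^N(2mN)^{O(1)}},\qquad E=2^{p^2(2mN)^{O(1)}},$$
where the absolute constants may increase from one occurrence to the next. Note that $C$, $1/a$ and $\log E$ are at most $\Delta$. Both classes of complexity are preserved by first-order definitions with $O(N)$ variables and boundedly many quantifier blocks. With the same convention, the following facts hold for $H=\Delta$ and for $H=E$.

**(A)** A subset of $\mathbb R$ of complexity $H$ has at most $H$ boundary points, all of modulus at most $2^{BH}$. This follows by counting roots and from Cauchy's root bound. Consequently a real function of complexity $H$ has at most $H$ intervals of monotonicity and is monotone beyond $2^{BH}$. The bound on the number of intervals holds uniformly in a family of complexity $H$.

**(B)** If $\psi\ge0$ has complexity $H$ and $\psi(t)\to0$ as $t\to\infty$, then $\psi(t)<t^{-1/H}$ for $t\ge2^{BH}$. Indeed, for large $t$ the graph lies on a curve of degree $d\le H$, so $\psi(t)=O(t^{-1/d})$. Now apply (A) to the bounded set $\{t\ge1:t\psi(t)^{2d}\ge1\}$.

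**(C)** Let $G:X\to X$ be continuous, of complexity $H$, and let $0<\delta\le1$. If $\|Gx-x\|\le(\delta/2^B)^H$, then $x$ is within $\delta$ of a fixed point of $G$. This form of Łojasiewicz's inequality follows from (B), applied to $\psi(t)=\max\{\operatorname{dist}(x,\operatorname{Fix}G):\|Gx-x\|\le1/t\}$. (For a similar use with averaged maps in Hilbert space, see [7].)

The graph of $T$ is defined by the existence of optimal mixed actions in each state, so it has complexity $\Delta$. So has the point $g$, being the limit of the normalized discounted values.

**Lemma 5:** $\sup_n\|v(n)-ng\|\le2^{B\Delta}$.

**Proof:** Use section 4 on $\mathbb R^N$, with $S_tx=T(tg+x)-(t+1)g$ and $x_n=v(n)-ng$. Put $y_t=J_t^1w$. Summing (10) gives
$$n\|x_n-y_n\|\le o(n)+\sum_{i<n}(i+1)\|y_{i+1}-y_i\|.$$
The curve $y_t$ is semialgebraic. If it grew like $t^r$ with $r>0$, its Puiseux expansion would give $\|x_n-y_n\|\le(\frac r{r+1}+o(1))\|y_n\|$. This is impossible, since $x_n$ is bounded. So $y_t$ is bounded, $i\|y_{i+1}-y_i\|\to0$, and therefore $y_t\to w$.

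Thus the closed set $Z=\{z:J_t^1z\to z\}$ is nonempty. Let $z\in Z$ minimize $(\|z\|,z_1,\dots,z_N)$ lexicographically. Both $z$ and the curve $J_t^1z$ have complexity $\Delta$. By (A) and (B), $\|z\|\le2^{B\Delta}$, and beyond $t_0=2^{B\Delta}$ the curve has monotone coordinates and is within $t^{-1/\Delta}$ of $z$. For $n\le t_0$ we have $\|x_n\|\le2^B(2n+1)$. For $n>t_0$ the bound follows by summing (11) from $t_0$. ∎

Let $U$ be the least positive integer with $U\ge2\sup_n\|v(n)-ng\|$, and let $\Pi$ be the coordinatewise projection onto $X$. Put
$$x(n)=\frac{v(n)-ng}U,\qquad F_tx=\Pi\Big(\frac{T(tg+Ux)-(t+1)g}U\Big).$$
The maps $F_t:X\to X$ are admissible, $x(n+1)=F_nx(n)$, and $x(n)\to\bar x=w/U$. As $U\le2^{B\Delta}$, it suffices to prove the bounds of Theorem 2 for $\|x(n)-\bar x\|$.

By the *system of lag $q$* we mean
$$x_n=x(qn),\qquad S_t=F_{qt+q-1}\circ\dots\circ F_{qt}.$$
With $g$ and $U$ as additional free variables, the graph of $(t,x)\mapsto S_tx$ has an existential definition with $O(qmN)$ variables and $O(qmN)$ polynomials of bounded degree. After elimination and substitution, it has complexity $\Delta$ if $q\le M$, and complexity $E$ if $q=p$.

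**Proof of Theorem 2(a):** If the gain is constant, $F_t=F$ does not depend on $t$. Let $n\ge(2^B/\delta)^\Delta$. By (6) and (C), there are $q\le M$ and a fixed point $z$ of $F^q$ within $\delta/2$ of $x(n)$. All the points $x(n+jq)$ are then within $\delta/2$ of $z$, and so is their limit $\bar x$. Hence $\|x(n)-\bar x\|\le\delta$. ∎

For part (b), call $t$ *large* if $t\ge2^{BE}$. Call a quantity *negligible* if it is at most $t^{-1/E}$ for large $t$. A negligible quantity remains so when multiplied by a factor of at most $2^E$.

**Lemma 6:** *There are $\beta$ and $\beta'$, reciprocals of positive integers at most $E$, with the following property. In the systems of lag $q\le M$ and of lag $p$, for large $t$ and all $z\in X$, the variation of $u\mapsto J_u^\lambda z$ is*

*(i) at most $t^{-\beta}$ on $[t,\infty)$, if $t^{-\beta}\le\lambda\le1$;*

*(ii) at most $t^{-\beta'}$ on $[t,t+t^{1-\beta/6}]$, if $0<\lambda\le1$.*

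**Proof:** By (A), the variation on an interval is at most $E$ times the oscillation, so it suffices to bound oscillations.

For fixed $\lambda$ and $z$, the bounded semialgebraic curve $J_u^\lambda z$ converges as $u\to\infty$. By (9) and nonexpansiveness, the convergence is uniform over $z\in X$ and $\lambda\in[\varepsilon,1]$, for each $\varepsilon>0$. Let $\psi(t)$ be the infimum of those $\varepsilon>0$ for which the oscillation on $[t,\infty)$ is at most $\varepsilon$ for all such $z$ and $\lambda$. Then $\psi(t)\to0$, and (B) gives (i).

For (ii), let $\psi(t)$ be the supremum of $\|J_u^\lambda z-J_t^\lambda z\|$ over the stated range of $u,\lambda,z$. It has complexity $E$, so by (B) we need only show $\psi(t)\to0$. Otherwise there are semialgebraic choices $u(t),\lambda(t),z(t)$ along which the norm stays bounded away from zero.

Now $z(t)$ has a limit $z$, and $y(t)=J_t^{\lambda(t)}z$ has a limit $y$. Since $u(t)/t\to1$ and $\lambda(t)$ is asymptotic to a multiple of a power of $t$, we have $\lambda(u(t))/\lambda(t)\to1$. By (9), $J_{u(t)}^{\lambda(t)}z(t)-y(u(t))\to0$. So both $J_{u(t)}^{\lambda(t)}z(t)$ and $J_t^{\lambda(t)}z(t)$ tend to $y$, a contradiction. ∎

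In the same way, $F_t$ converges uniformly on $X$ to an admissible map $F_\infty$, with negligible error. Clearly $F_\infty\bar x=\bar x$. Uniformly in $n\ge t$ and $0\le i\le p$, the quantities
$$\|x(n+i)-F_\infty^ix(n)\|\qquad\text{and}\qquad\min_{1\le q\le M}\|F_\infty^qx(n)-x(n)\|\tag{13}$$
are negligible. For the first this is immediate. For the second, suppose $\|F_u-F_\infty\|\le u^{-1/E}$ for large $u$, and put $j=\lfloor n^{1/(2E)}\rfloor$. Then $x(n)$ is within $j(n/2)^{-1/E}$ of $F_\infty^jx(n-j)$, to which (6) applies.

**Lemma 7:** *In the system of lag $p$, for every large integer $t$ there is an integer $s'\in[t,2t^3]$ with $\eta(s',1)\le2C(\ln t)^{-a}$.*

**Proof:** Every $q\le M$ divides $p$. So by (13), after decreasing $\beta'$, we have $\|x_{n+1}-x_n\|\le t^{-\beta'}$ for $n\ge t$. Put
$$K=t^{\beta\beta'/20},\qquad\mu_i=K^{i+2}/t.$$
There is an integer $r\le E$ with $\mu_r=t^{-\beta/4}$. Treating $n\le2t$ and $n>2t$ separately, we find
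$$\eta(t,\mu_0)\le2K^2t^{-\beta'}\le2K^{-a}.$$

Starting from $s_0=t$, apply Lemma 4 for $i=0,\dots,r-1$, with $s=s_i$ and
$$(\mu,\mu',\Lambda)=(\mu_i,\,K\mu_i,\,K^2\mu_i).$$
Let $s_{i+1}$ be the resulting time. Here $\lambda=K^i/t\ge1/s_i$. Every $n$ in one of the windows $W$ satisfies
$$\sigma(t,n)\le3\sum_{i<r}K^2\mu_i\le6K\mu_r\le6t^{-\beta/5}.$$
So all windows lie in $[t,t+t^{1-\beta/6}]$, and by Lemma 6(ii) we may take $\gamma=t^{-\beta'}\le K^{-5}$. Hence
$$\eta(s_{i+1},\mu_{i+1})\le C\big(\eta(s_i,\mu_i)+2K^{-a}\big).$$
It follows that $\eta(s_r,\mu_r)\le2(2C)^rK^{-a}$, which is negligible.

Apply Lemma 4 once more, with $s=s_r\le2t$ and $(\mu,\mu',\Lambda)=(t^{-\beta/4},1,\ln t)$. Now $\lambda=t^{-\beta/2}/\ln t\ge t^{-\beta}$, so Lemma 6(i) allows $\gamma=t^{-\beta}$. The term $(\Lambda/\mu)^2\gamma=t^{-\beta/2}\ln^2t$ is negligible, and the bound follows. Finally $s'\le s_re^{2\Lambda}\le2t^3$. ∎

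**Proof of Theorem 2(b):** The lag $p$ is too large to give the exponent $\Delta$ in (C), so we return to a lag of at most $2^N$. Take $t$ and $s'$ as in Lemma 7, and put $x^*=x(ps')$. By (13), choose $q\le M$ such that $\|F_\infty^qx^*-x^*\|$ is negligible. Put $s=ps'/q\ge t$.

Let $s\le j\le8s$, and write $qj=pn+iq$ with $0\le iq<p$. Then $s'\le n\le8s'$, so $\sigma(s',n)\le7$. By (13) and Lemma 7,
$$\|x(qj)-x^*\|\le\|x(qj)-F_\infty^{iq}x(pn)\|+\|x(pn)-x^*\|+\|F_\infty^{iq}x^*-x^*\|\le17C(\ln t)^{-a}.$$

From now on we work in the system of lag $q$. The map $G=\lim_{u\to\infty}J_u^1$ is nonexpansive and has complexity $\Delta$. Lemma 3 with $\mu=1$, together with Lemma 6(i), gives
$$\|Gx^*-x^*\|\le70C(\ln t)^{-a}.$$

Choose $t=\lceil\exp((2^B/\delta)^\Delta)\rceil$, with $\Delta$ increased sufficiently. Then $t$ is large, because $\log E\le\Delta$. By (C), there is a point $z=Gz$ within $\delta/8$ of $x^*$. By Lemma 6(i), the points $y_j=J_j^1z$ with $j\ge s$ satisfy $\|y_j-z\|\le j^{-\beta}$, and their variation is at most $t^{-\beta}$. Summing (11) shows that for all $j\ge s$, the distance $\|x(qj)-z\|$ exceeds $\delta/8$ by at most a negligible amount. For our choice of $t$ it is therefore at most $\delta/4$.

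Letting $j\to\infty$ gives $\|\bar x-z\|\le\delta/4$. Hence $\|x(qj)-\bar x\|\le\delta/2$ for $j\ge s$. By (13) and $F_\infty\bar x=\bar x$, we obtain $\|x(n)-\bar x\|\le\delta$ for all $n\ge2pt^3$. A last increase of $\Delta$ gives the stated bound. ∎

For arbitrary real data, drop the condition on the coefficients from the definition of complexity. The bounds on the degrees and on the number of polynomials are unchanged. Bit lengths served only to bound the data and, through (A), the boundary points of finitely many sets not depending on $\delta$. So the proofs remain valid for a sufficiently large $B$, and Theorem 2 is complete.

We end with the infinite action sets mentioned in the closing remark of [16]. Apart from the values of $\Delta$ and $B$, the proof of Theorem 2 uses only that $T$ is semialgebraic, is admissible, and commutes with the addition of constants. It therefore covers Markov decision processes with compact semialgebraic action sets and continuous semialgebraic data, with no lower bound on the positive transition probabilities. Whenever convergence occurs in such a process, $\|e(n)\|=O((\log n)^{-\kappa})$ for some $\kappa>0$.

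The logarithm is needed even with one player, as the following variant of an example of Bather [3] shows. Take absorbing states with values $0$ and $-(n+4)$ at time $n$. In a third state, action $\alpha\in[0,\frac13]$ leads to these with probabilities $2\alpha$ and $\alpha^2$, and otherwise stays, with zero reward. Write $-u(n)$ for its value and let $u(0)=1$. Maximizing over $\alpha$ gives
$$\frac1{u(n+1)}=\frac1{u(n)}+\frac1{n+4-2u(n)},$$
so that $\|e(n)\|\sim1/\ln n$.
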